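# Local Convergence of Mildly Over-Parameterized Two-Layer Networks Beyond Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Ge and Jin (2021) proved that gradient descent on a two-layer student network of any width reaches zero loss at rate $O(1/T)$, once the loss is below a polynomial threshold. Their theorem needs Gaussian inputs and exact teacher labels. We remove both requirements and obtain the optimal rate. For every isotropic log-concave input distribution, and for a class of multimodal and heavy-tailed ones, gradient descent started below a polynomial threshold has loss $O(L^*)+O(1/T^2)$. Here $L^*$ is the loss of the teacher under adversarial label noise. Neither the threshold nor the rate depends on the input dimension or the student width. We also show that the conditions on two-dimensional marginals commonly used for a single neuron cannot give such a theorem. The proof uses convexity of the residual along random line segments, which we construct by optimal transport.

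## 1 Introduction

When a wide two-layer network is trained on the outputs of a narrow one, its neurons often line up with those of the narrow network. Zhou, Ge and Jin (2021) explained the last phase of this process. For a teacher with $r$ neurons separated by angle $\Delta$, they found a loss threshold below which gradient descent drives the loss to zero. The threshold depends on neither the student width $m$ nor the dimension $d$.

Their argument uses Gaussian integrals and Hermite expansions to exclude unwanted approximations of the teacher. This step cannot be taken for granted. Under other input distributions, a wide student may fit the teacher almost perfectly with neurons orthogonal to every teacher neuron (Section 4). For a single neuron, by contrast, gradient descent is known to tolerate both log-concave inputs and adversarial labels. This suggests the following question.

> *Does over-parameterized local convergence survive, uniformly in width and dimension, when the inputs are not Gaussian and the labels are not exact?*

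We answer it positively.

**Theorem 1 (Informal).** *Let the input distribution be isotropic and log-concave, and let the teacher have $r$ unit-norm, $\Delta$-separated neurons. Suppose the teacher's loss $L^*$ and the student's initial loss are at most $\mathrm{poly}(\Delta/r)$. Then $T$ steps of gradient descent give loss at most*
$$CL^*+\mathrm{poly}(r/\Delta)/T^2,$$
*where $C$ is an absolute constant. If $L^*=0$, the weights converge, and each nonzero limiting neuron is parallel to a teacher neuron.*

The architecture, the algorithm and the order of the step size are those of the earlier theorem. The guarantees compare as follows, up to constants. The earlier threshold is the one used in Appendix C.1 of that paper.

| | Zhou, Ge and Jin (2021) | Theorem 3 below |
|---|---|---|
| Inputs | standard Gaussian | any regular distribution, including isotropic log-concave |
| Labels | exact | adversarial, with final loss $O(L^*)+\epsilon$ |
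| Steps, as a function of $\epsilon$ | $1/\epsilon$ | $1/\sqrt\epsilon$, which is optimal |
| Threshold | $\Delta^{36}w_{\min}^{80}r^{-162}w_{\max}^{-78}$ | $\Delta^3w_{\min}^2r^{-30}$ |

### 1.1 Related Work

**Local analysis of over-parameterized networks.** The closest work is Zhou, Ge and Jin (2021). We use their form of descent direction, their decomposition of the residual through average neurons, their idea of testing the residual near a teacher's hyperplane, and their type of smoothness estimate. Zhou and Ge (2024) treat ReLU networks with signed output weights, using Gaussian inputs and a decreasing weight decay. Chizat (2022) and Akiyama and Suzuki (2021) analyze regularized objectives under non-degeneracy conditions. Zimmermann et al. (2026) exclude spurious local minima at every loss level for planar teachers and Gaussian inputs. Tian (2020) proves student specialization beyond Gaussian inputs, with bounds that depend on dimension and width. We know of no earlier convergence theorem for several teacher neurons and general log-concave inputs that is uniform in both.

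**Convergence rates.** For ReLU students with fixed output weights and Gaussian inputs, Xu and Du (2023) prove the rate $\Theta(T^{-3})$ for one teacher neuron. Zhu, Liu and Cevher (2025) prove $O(T^{-3})$ for constant teacher and student widths. These results concern a different parameterization and particular initializations. In our model a redundant neuron can force the slower rate $T^{-2}$, as in over-parameterized matrix sensing (Xiong, Ding and Du, 2024). Chizat et al. (2026) obtain local polynomial rates at infinite width under Sobolev regularity assumptions.

**Single neurons under general distributions.** Yehudai and Shamir (2020) analyze one neuron under assumptions on two-dimensional marginals. Diakonikolas et al. (2022) use such assumptions to reach a constant multiple of the optimal loss under adversarial label noise. Assumption 3(a) below is a polynomial-tail version of their density bounds.

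### 1.2 Outline

Section 2 gives the model and assumptions, and Section 3 states the results. Section 4 describes the obstacle created by non-Gaussian inputs. Section 5 presents the main lemmas, and Section 6 concludes. Complete proofs are in the appendices.

## 2 Preliminaries

**Teacher/student setting.** Let $(x,y)$ be a random pair in $\mathbb R^d\times\mathbb R$, with $d\ge2$ and $\mathbb Ey^2<\infty$. The label may depend on $x$ in any way.

**Definition 1.** The teacher, the student $W=(w_1,\dots,w_m)$, and their losses are
$$f^*(x)=\sum_{i=1}^r|w_i^{*\top}x|,\qquad f_W(x)=\sum_{j=1}^m\|w_j\|\,|w_j^\top x|,$$
$$L^*=\tfrac12\mathbb E(f^*(x)-y)^2,\qquad L(W)=\tfrac12\mathbb E(f_W(x)-y)^2 .$$

**Assumptions.** Write $\bar w=w/\|w\|$ and $\angle(w,v)=\arccos|\bar w^\top\bar v|$.

**Assumption 1 (Separation).** For some $\Delta\in(0,\pi/2]$, we have $\angle(w_i^*,w_k^*)\ge\Delta$ whenever $i\ne k$.

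**Assumption 2 (Norms).** We have $0<w_{\min}\le\|w_i^*\|\le w_{\max}$ for all $i$.

Suppose the law $\mu$ of $x$ has a density $p$. Marginal densities are defined pointwise by integrating $p$. For a unit vector $\theta$, let $g_\theta$ be the density of $\theta^\top x$. Let $\mu_{\theta,s}$ be the conditional law of $x$ given $\theta^\top x=s$, which has density $p/g_\theta(s)$ on that hyperplane.

**Assumption 3 ($K$-regular inputs).** For some $K\ge1$, the following hold.

(a) *Marginals.* For all orthonormal $e,e'$, the density $q$ of $(e^\top x,e'^\top x)$ satisfies
$$K^{-1}\mathbb I\{\|z\|\le1/K\}\le q(z)\le K(1+\|z\|)^{-5}\qquad\text{for all }z\in\mathbb R^2.$$

(b) *Lines.* For every unit $\theta$ and $\beta\in(0,1]$, there is a random pair $(X,\xi)$ with $\theta^\top X=0$ and $\theta^\top\xi=1$ such that
$$\mathrm{Law}(X+s\xi)\le(1+\beta)\,\mu_{\theta,s}\qquad\text{for all }|s|\le\beta^2/(2K).$$

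Part (b) says that nearby parallel slices of $\mu$ can be approximately coupled along straight lines. For the standard Gaussian one can take $\xi=\theta$. Section 3.4 gives other examples.

**Notations.** The letters $c,C$ denote positive constants that depend only on $K$ and may change from line to line. A subscript $\beta$ allows dependence on $\beta$ as well. For functions, $\|\cdot\|$ is the $L^2$ norm and $F_-=\max\{-F,0\}$. For a measure $\nu$, write $\nu(F)=\int F\,d\nu$. Set
$$\Gamma=r^{15}\Delta^{-3/2},\qquad B=rw_{\max}.$$

Part (a) implies that, for all unit $\theta$,
$$g_\theta\le C,\qquad g_\theta(s)\ge c\ \text{ for }|s|\le\tfrac1{2K},\qquad \mathbb E|\theta^\top x|\ge c,\qquad\mathbb E(\theta^\top x)^2\le C.\tag{1}$$
The loss is differentiable (Appendix D.1), with
$$\nabla_{w_j}L=\|w_j\|(I+\bar w_j\bar w_j^\top)\,\mathbb E\big[(f_W(x)-y)\,x\operatorname{sgn}(w_j^\top x)\big].\tag{2}$$
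This is read as zero when $w_j=0$.

## 3 Main Results

### 3.1 Gradient Lower Bound

Between the noise level and the threshold, the loss satisfies a Łojasiewicz inequality with exponent $3/4$. The exponent in Zhou, Ge and Jin (2021) is $1$.

**Theorem 2 (Gradient Lower Bound).** *Under Assumptions 1–3, there are constants $c_*\in(0,1/4]$ and $C_*\ge4$, depending only on $K$, such that*
$$C_*L^*\le L(W)\le c_*w_{\min}^2/\Gamma^2\quad\Longrightarrow\quad\|\nabla L(W)\|_F\ge c\,\Gamma^{-1/2}L(W)^{3/4}.$$

In particular, every stationary point below the threshold has loss at most $C_*L^*$.

### 3.2 Local Convergence

**Theorem 3 (Main Result).** *Under Assumptions 1–3, there are*
$$\epsilon_0=c\,w_{\min}^2\Delta^3r^{-30},\qquad\eta_0=c/(rw_{\max})$$
*with the following property. Suppose $L(W^{(0)})\le\epsilon_0$, $L^*\le\epsilon_0$ and $0<\eta\le\eta_0$. Then the iterates $W^{(t+1)}=W^{(t)}-\eta\nabla L(W^{(t)})$ satisfy*
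$$L(W^{(T)})\le C\max\Big\{L^*,\ \frac{\Gamma^2}{\eta^2T^2}\Big\}\qquad\text{for all }T\ge1.$$

*If $L^*=0$, they converge to a point $W^{(\infty)}$ of zero loss, and*
$$\|W^{(T)}-W^{(\infty)}\|_F\le C\Gamma/\sqrt{\eta T}.$$
*Every nonzero neuron of $W^{(\infty)}$ is parallel to a teacher neuron. The squared norms of those parallel to $w_i^*$ sum to $\|w_i^*\|$.*

The factor multiplying $L^*$ does not depend on $r$, $\Delta$, $m$, $d$ or the teacher norms. Reaching loss $CL^*+\epsilon$ takes $O(\Gamma/(\eta\sqrt\epsilon))$ steps. For $\epsilon\le\epsilon_0$ this is $O(w_{\min}/(\eta\epsilon))$. Thus the factor $\Gamma$ never makes the bound worse than the earlier $O(rw_{\max}/(\eta\epsilon))$.

### 3.3 Optimality of the Rate

No choice of threshold gives a better power of $T$, even for Gaussian inputs and exact labels.

**Theorem 4.** *Let $x\sim N(0,I_2)$, $y=|x_1|$ and $W^{(0)}=(e_1,\sqrt\alpha\,e_2)$, where $0<\alpha\le1/8$. Then $L(W^{(0)})=\alpha^2/2$, and for every $\eta\in(0,1/5]$ and every $T$,*
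$$L(W^{(T)})\ge\tfrac14(\alpha^{-1}+10\eta T)^{-2}.$$

### 3.4 Input Distributions

**Theorem 5.**

1. *Every isotropic log-concave distribution is $K$-regular for an absolute constant $K$.*
2. *Let $p$ be a positive $C^1$ density that satisfies Assumption 3(a) with constant $K_0$. Suppose $\int(\theta^\top\nabla p)^2/p\le K_0$ for all unit $\theta$. Then $p$ is $K$-regular, with $K$ depending only on $K_0$.*

Part 1 includes the uniform distribution on any isotropic convex body. It requires no smoothness, symmetry or independence.

Part 2 includes the multivariate Student distribution with three degrees of freedom, whose third absolute moments are infinite. It also includes $x_0+z$, where $z$ is an independent standard Gaussian and $x_0$ is any random vector with $\sup_{\|u\|=1}\mathbb E|u^\top x_0|^5=O(1)$.

## 4 Gaussian vs. Non-Gaussian Inputs

With one student neuron and one teacher neuron, the noiseless loss depends only on a two-dimensional marginal. A wide student can combine many directions, so marginal conditions no longer suffice.

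**Claim 1.** *For each $n\ge2$, there is a distribution on $\mathbb R^{n+5}$ satisfying Assumption 3(a) with an absolute constant, for which the following holds. For a teacher with five orthonormal neurons and exact labels, some student of width $n$ has loss $O(1/n)$. Gradient descent from this student, with any step size, keeps every student neuron orthogonal to every teacher neuron and has $\inf_tL(W^{(t)})>0$.*

In this example the scale of the irrelevant coordinates encodes the label. Assumption 3(b) excludes this, and the claim shows that it cannot simply be dropped.

One might try to verify (b) by translating slices in the direction $\theta$. This loses a factor depending on the dimension. Shifting an isotropic cube along a diagonal by much more than $d^{-1/2}$ moves most of its mass outside the cube. We therefore let the direction $\xi$ be random. It may have large Euclidean norm, but each fixed projection of it has bounded third moment, which is enough for the proof.

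## 5 Proof Overview: Local Geometry and Gradient Lower Bound

Write $b_i=\|w_i^*\|$ and $\theta_i=\bar w_i^*$. Write $a_j=\|w_j\|^2$ and $u_j=\bar w_j$, ignoring zero neurons. The residual is
$$R(x)=f_W(x)-f^*(x)=\sum_ja_j|u_j^\top x|-\sum_ib_i|\theta_i^\top x|.$$

Let $\gamma=c_0\Delta/r^6$, where $c_0=c_0(K)$ is a small constant fixed in Lemma 3. For $i\in[r]$, the sets $T_i=\{j:\angle(u_j,\theta_i)\le\gamma\}$ are disjoint. Let $T_0$ contain the remaining neurons, and put $A_i=\sum_{j\in T_i}a_j$ for $0\le i\le r$. Sums over $i$ run from $1$ to $r$.

Changing the sign of a neuron preserves $R$ and $\|\nabla L\|_F$. We may therefore assume $u_j^\top\theta_i>0$ for $j\in T_i$. For these $j$, let $\delta_j=\angle(u_j,\theta_i)$, and define
$$J_j(x)=|\theta_i^\top x|\,\mathbb I\{(u_j^\top x)(\theta_i^\top x)<0\},\qquad I_i=\sum_{j\in T_i}a_jJ_j .$$

Finally, let $N_i=\{x:|\theta_i^\top x|<|\theta_k^\top x|\text{ for all }k\ne i\}$ and $\|R\|_i=\|R\,\mathbb I_{N_i}\|$. The sets $N_i$ are disjoint, so
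$$\sum_i\|R\|_i^2\le\|R\|^2,\qquad\sum_i\|R\|_i\le\sqrt r\,\|R\|.\tag{3}$$

### 5.1 Gradient Lower Bound (Theorem 2): A Short Descent Direction

We move the neurons of $T_i$ toward their shares of $w_i^*$, and those of $T_0$ toward zero. In Zhou, Ge and Jin (2021), the radius of the groups shrinks with the loss, and the length of the direction is bounded by a constant. Our radius $\gamma$ is fixed, and the length tends to zero with the residual. This gives the faster rate.

**Lemma 1 (Descent Direction).** *If $\|R\|\le cw_{\min}/\Gamma$, there is a matrix $G$ with*
$$\langle\nabla L(W),G\rangle\ge\tfrac12\|R\|^2-C\sqrt{L^*}\,\|R\|,\qquad\|G\|_F^2\le C\Gamma\|R\|.$$

The derivative of $f_W$ along $G$ is $R$ plus a nonnegative combination of the $I_i$. The next three lemmas control this extra term and the length of $G$. They hold for every $W$.

### 5.2 Local Property I (Lemma 2): Counting Kinks on Lines

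Consider a short segment that crosses $\theta_i^\perp$ and no other teacher hyperplane. On each side of the crossing point, the teacher is affine, so $R$ is convex. A student at angle $\delta_j$ typically creates a kink at distance about $\delta_j$ from that point. A convex function with small $L^2$ norm cannot have large total kink size there.

**Lemma 2.** *Let $Q_i^2=\sum_{j,k\in T_i}a_ja_k\min\{\delta_j,\delta_k\}^3$. For all sufficiently small $c_0$, and with $C$ independent of $c_0$,*
$$Q_i\le C\|R\|_i,\qquad\sum_{j\in T_i}a_j\delta_j^{7/4}\le C\gamma^{1/4}\|R\|_i .$$

### 5.3 Local Property II (Lemma 3): The Negative Residual Cannot Concentrate

Since $I_i\ge0$, only the negative part of $R$ works against descent. The function $I_i$ is concentrated near $\theta_i^\perp$. A convex function has no narrow downward spike, so $R_-$ cannot be concentrated there as well.

**Lemma 3.** *The constant $c_0$ can be chosen, depending only on $K$, so that*
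$$\sum_i\mathbb E[R_-I_i]\le\tfrac18\|R\|^2,\qquad\Big\|\sum_iI_i\Big\|\le C\|R\|.$$

### 5.4 Local Property III (Lemma 4): Parameter Error

Test functions on the same segments bound the errors of the average neurons by a multiple of $\|R\|$ plus a small multiple of $A_0$. Positivity bounds $A_0$ in terms of those errors. Combining the two bounds gives the following estimate.

**Lemma 4.** *With this choice of $c_0$,*
$$D(W):=A_0+\sum_i|A_i-b_i|+\sum_i\sum_{j\in T_i}a_j\delta_j^2\le C\Gamma\|R\|.$$

### 5.5 From the Gradient Bound to Local Convergence (Theorem 3)

The last ingredient bounds the effect of one step. Together with Theorem 2, it gives a decrease of order $\eta L^{3/2}/\Gamma$ whenever the loss is above the noise level.

**Lemma 5 (One Step).** *If $L(W)\le B^2$, $L^*\le B^2$ and $\eta\le c/B$, then*
$$L(W-\eta\nabla L(W))\le L(W)-\tfrac\eta2\|\nabla L(W)\|_F^2+C\eta^3B\,L(W)^2.$$

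## 6 Conclusion

Local convergence of over-parameterized two-layer networks holds for all isotropic log-concave inputs, uniformly in width and dimension. It tolerates adversarial label noise up to a constant factor, and its worst-case rate is $\Theta(T^{-2})$. The result concerns the population loss and a low-loss initialization, and we have not optimized the power of $r$. Sharp sample complexity and signed output weights remain open in this generality. The latter would need a replacement for the convexity of the student.

## Appendix A. Discussions about Input Distributions

### A.1 Proof of Theorem 5, Part 1

We use two published facts.

- Marginals of an isotropic log-concave density are isotropic and log-concave. In $\mathbb R^2$, such a density satisfies $q\le C_1$ everywhere and $q\ge c_1$ on $\{\|z\|\le1/9\}$, with absolute constants (Lovász and Vempala, 2007, Theorems 5.1 and 5.14).
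- For probability densities $\pi_0,\pi_1$ on $\mathbb R^n$, the gradient $\Psi$ of some convex function pushes $\pi_0$ to $\pi_1$. For each $\lambda\in[0,1]$, the map $\Psi_\lambda=(1-\lambda)\mathrm{Id}+\lambda\Psi$ pushes $\pi_0$ to a density $\pi_\lambda$, and
$$\pi_0(z)=\pi_\lambda(\Psi_\lambda(z))\det\big((1-\lambda)I+\lambda D\Psi(z)\big)$$
for $\pi_0$-almost every $z$. Here $D\Psi\succeq0$ is the Alexandrov derivative (McCann, 1997, Sections 1 and 4).

**Marginals.** The lower bound in (a) is immediate. If $q(z)\ge c_1/2$, then $q\ge c_1/2$ on the convex hull of $z$ and the disc of radius $1/9$. This set has area at least $\|z\|/9$, so $\|z\|\le18/c_1$. Hence $q\le q(0)/2$ on the circle of radius $19/c_1$. Log-concavity along rays gives exponential decay outside this circle, which proves (a).

**Lines.** We apply McCann's transport proof of the Prékopa–Leindler inequality to two slices. Fix $\theta$, write $g=g_\theta$, and let $h=\beta^2/(2K)$. On $\theta^\perp$, take
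$$\pi_0(z)=p(z-h\theta)/g(-h),\qquad\pi_1(z)=p(z+h\theta)/g(h).$$
Draw $Z\sim\pi_0$. For $s=(2\lambda-1)h$, put $X_s=\Psi_\lambda(Z)+s\theta$. This has the form $X+s\xi$, with $\theta^\top X=0$ and $\theta^\top\xi=1$.

By concavity of $\log\det$, the determinant above is at least
$$(\det D\Psi(z))^\lambda=\big(\pi_0(z)/\pi_1(\Psi(z))\big)^\lambda.$$
Combining this with log-concavity of $p$ gives, for $\pi_0$-almost every $z$,
$$\pi_\lambda(\Psi_\lambda(z))\le\pi_0(z)^{1-\lambda}\pi_1(\Psi(z))^\lambda\le\frac{p(\Psi_\lambda(z)+s\theta)}{\min\{g(-h),g(h)\}}.$$
Therefore
$$\mathrm{Law}(X_s)\le\frac{g(s)}{\min\{g(-h),g(h)\}}\,\mu_{\theta,s}.$$
The concave function $\log g$ is bounded above and below by absolute constants on $[-1/18,1/18]$. It is thus Lipschitz on $[-1/36,1/36]$ with an absolute constant. For a large enough absolute $K$, the last ratio is at most $1+\beta$. ∎

### A.2 Proof of Theorem 5, Part 2

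Here constants depend on $K_0$. For $z\in\theta^\perp$, let $\underline p(z)=\min_{|s|\le h}p(z+s\theta)$, and let $Z=\int\underline p$. For $|s|\le h$, Cauchy–Schwarz and (1) give
$$0\le g_\theta(s)-Z\le\int_{|\theta^\top x|\le h}|\theta^\top\nabla p|\le\sqrt{K_0\,\mathbb P(|\theta^\top x|\le h)}\le C\sqrt h .$$
Take $h=\beta^2/(2K)$ with $K$ large. Since $g_\theta(s)\ge c$, we obtain $g_\theta(s)/Z\le1+\beta$. Then $X\sim\underline p/Z$ and $\xi=\theta$ satisfy (b). ∎

**The examples in Section 3.4.** By Cauchy–Schwarz, the functional $\int(\theta^\top\nabla p)^2/p$ is convex under mixtures. It equals $S$ for $N(v,I/S)$. It is therefore at most $1$ for $x_0+z$, and also for the Student distribution, where $S\sim\chi_3^2/3$.

The planar marginals of the Student distribution are proportional to $(1+\|z\|^2/3)^{-5/2}$, so (a) holds. In the other example, $q(z)=\mathbb E\varphi(z-Px_0)$, where $\varphi$ is the planar standard Gaussian density and $P$ is the projection. Thus $(1+\|z\|)^5q(z)\le C\,\mathbb E(1+\|Px_0\|)^5$. The lower bound follows because $\|Px_0\|=O(1)$ with probability at least $1/2$.

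### A.3 Proof of Claim 1

Let $z\sim N(0,I_5)$ and $z'\sim N(0,I_n)$ be independent. Put $\sigma=\|z\|_1$, $x=(z,\sigma z')$ and $y=f^*(x)=\sigma$.

**Marginals.** Let $P=(P_1,P_2)$ have two orthonormal rows, with blocks matching those of $x$. After rotating the plane, we may assume that $P_1P_1^\top$ is diagonal. Then $P_2P_2^\top=I-P_1P_1^\top$ is diagonal too. So $Px$ is an orthogonal projection of $Y=(Ez,\sigma E'z')\in\mathbb R^4$, where $E$ and $E'$ each have two orthonormal rows. The density of $Y$ at $(v,w)$ is
$$\varphi(v)\,\mathbb E\big[\sigma^{-2}\varphi(w/\sigma)\mid Ez=v\big].$$
Under this conditioning, $\|v\|^2+S\le\sigma^2\le5(\|v\|^2+S)$, where $S\sim\chi_3^2$ and $\mathbb ES^{-1}=1$. Also,
$$\sigma^{-2}\varphi(w/\sigma)\le C(\sigma^{-2}+\sigma^5)(1+\|w\|)^{-7}.$$
Hence the density of $Y$ is at most $C(1+\|(v,w)\|)^{-7}$. Restricting to $1\le S\le2$ shows that it is at least $c$ on the unit ball. These constants are absolute. Integrating out two coordinates proves (a).

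**Dynamics.** Suppose all student neurons lie in $\{0\}\times\mathbb R^n$. Then $f_W=\sigma F(z')$ for a positively $1$-homogeneous function $F$, and
$$L(W)=\tfrac12\,\mathbb E\sigma^2\cdot\mathbb E(F(z')-1)^2.$$
The choice $F=\sqrt{\pi/2}\,\|z'\|_1/n$ uses $n$ neurons and makes the last factor $(\pi/2-1)/n$.

By (2) and the symmetry $z\mapsto-z$, gradient descent keeps all neurons in this subspace. For any $1$-homogeneous $F$, conditioning on the direction of $z'$ gives
$$\mathbb E(F(z')-1)^2\ge\min_{t\in\mathbb R}\mathbb E(t\|z'\|-1)^2>0.$$
This bound does not depend on the iteration. ∎

## Appendix B. Proof of Gradient Lower Bound (Theorem 2)

Write $L=L(W)$ and assume $L>0$. The triangle inequality gives $\big|\|R\|-\sqrt{2L}\big|\le\sqrt{2L^*}$. Since $L\ge C_*L^*$ and $C_*\ge4$,
$$\tfrac12\sqrt{2L}\le\|R\|\le\tfrac32\sqrt{2L},\qquad\sqrt{L^*}\le\sqrt{2/C_*}\,\|R\|.$$
For small $c_*$, Lemma 1 applies. For large $C_*$, it gives $\langle\nabla L,G\rangle\ge\|R\|^2/4$. Therefore
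$$\|\nabla L\|_F^2\ge\frac{\|R\|^4}{16\|G\|_F^2}\ge\frac{c\|R\|^3}{\Gamma}\ge\frac{cL^{3/2}}\Gamma.\qquad∎$$

## Appendix C. Proof of Descent Direction Lemma (Lemma 1)

We first deduce Lemma 1 from Lemmas 3 and 4, and then prove Lemmas 2–4. Those proofs use three technical lemmas from Section C.5, which depend only on the assumptions.

### C.1 Proof of Lemma 1

By Lemma 4 and the hypothesis, $|A_i-b_i|\le b_i/2\le A_i$. Thus $\lambda_i=b_i/A_i$ lies in $(0,2]$. Define
$$G_j=\|w_j\|(I+u_ju_j^\top)^{-1}\begin{cases}u_j-\lambda_i\theta_i,&j\in T_i,\ i\ge1,\\ u_j,&j\in T_0.\end{cases}$$
The inverse matrix has norm at most $1$, and $\|u_j-\lambda_i\theta_i\|^2\le2\delta_j^2+2(1-\lambda_i)^2$. Hence
$$\|G\|_F^2\le A_0+2\sum_i\sum_{j\in T_i}a_j\delta_j^2+2\sum_i\frac{(A_i-b_i)^2}{A_i}\le2D(W)\le C\Gamma\|R\|.$$

For $j\in T_i$, we have $\theta_i^\top x\operatorname{sgn}(u_j^\top x)=|\theta_i^\top x|-2J_j(x)$ almost surely. By (2),
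$$\begin{aligned}\langle\nabla L,G\rangle&=\mathbb E\Big[(R+f^*-y)\Big(R+2\sum_i\lambda_iI_i\Big)\Big]\\&\ge\|R\|^2-4\sum_i\mathbb E[R_-I_i]-\sqrt{2L^*}\Big(\|R\|+4\Big\|\sum_iI_i\Big\|\Big).\end{aligned}$$
Lemma 3 finishes the proof. ∎

### C.2 Proof of Lemma 2

Fix $i$. Take the line $X_s$, the radius $\rho$, the event $\mathcal E$ and the function $\phi(s)=R(X_s)$ from Lemma C.3 with $\beta=1$. Let $M(\delta)=\sum_{j\in T_i:\,\delta_j>\delta}a_j$. Expanding the square gives
$$Q_i^2=3\int_0^\gamma\delta^2M(\delta)^2\,d\delta.\tag{4}$$

**Step 1: kinks are controlled by the residual.** Work on $\mathcal E$. For $0<s\le\rho/2$, let $S(s)$ be the sum of the slope jumps of $\phi$ at points $s'$ with $s<|s'|\le\rho/2$. All these jumps are nonnegative. In terms of one-sided derivatives,
$$S(s)=\phi'_+(\rho/2)-\phi'_+(s)+\phi'_-(-s)-\phi'_-(-\rho/2).$$
Lemma C.2 on $[s/2,3s/2]$ gives $\phi'_+(s)^2\le Cs^{-3}\int_{s/2}^{3s/2}\phi^2$. By Fubini,
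$$\int_0^{\rho/2}s^2\phi'_+(s)^2\,ds\le C\int_0^\rho\phi(t)^2\int_{2t/3}^{2t}\frac{ds}s\,dt\le C\int_0^\rho\phi^2.$$
The same pointwise bound gives $\rho^3\phi'_+(\rho/2)^2\le C\int_0^\rho\phi^2$. The negative side is symmetric. Using (10), we obtain
$$\mathbb E\Big[\mathbb I_{\mathcal E}\int_0^{\rho/2}s^2S(s)^2\,ds\Big]\le C\|R\|_i^2.\tag{5}$$

**Step 2: each student creates a kink.** Let $j\in T_i$ with $\delta_j>0$. Write $u_j=\cos\delta_j\,\theta_i+\sin\delta_j\,e_j$, where $e_j\perp\theta_i$ is a unit vector. Consider the event
$$\mathcal F_j=\Big\{4\kappa<|e_j^\top X|\le\frac\rho{4\gamma},\quad|e_j^\top\xi|\le\frac1{4\gamma}\Big\}.$$
By Lemma C.3(i), there is $\kappa=\kappa(K)\in(0,1)$ such that $\mathbb P(\mathcal F_j)\ge5/8$ for all small $c_0$. Then $\mathbb P(\mathcal E\cap\mathcal F_j)\ge1/2$. We also take $c_0$ small enough that $\cos\gamma\ge3/4$ and $\gamma\le\rho/2$.

On $\mathcal F_j$, we have $u_j^\top\xi\in[1/2,2]$. The function $a_j|u_j^\top X_s|$ has its kink at
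$$s_j=-\frac{\sin\delta_j\,e_j^\top X}{u_j^\top\xi},\qquad\text{so that}\qquad\kappa\delta_j<|s_j|\le\rho/2.$$
Its slope jump is $2a_ju_j^\top\xi\ge a_j$. Hence, for $0<\delta\le\gamma$,
$$\mathbb E[\mathbb I_{\mathcal E}S(\kappa\delta)]\ge\sum_{j\in T_i:\,\delta_j>\delta}a_j\,\mathbb P(\mathcal E\cap\mathcal F_j)\ge M(\delta)/2.$$
Jensen's inequality, (4) and (5) now give $Q_i\le C\|R\|_i$. Finally, by Cauchy–Schwarz and (4),
$$\sum_{j\in T_i}a_j\delta_j^{7/4}=\tfrac74\int_0^\gamma\delta^{3/4}M(\delta)\,d\delta\le C\gamma^{1/4}Q_i.\qquad∎$$

### C.3 Proof of Lemma 3

In this proof, $C$ is independent of both $\beta$ and $c_0$. For $j,k\in T_i$, we have $J_jJ_k\le\min\{J_j^2,J_k^2\}$ pointwise. So Lemma 2 shows that, for any nonnegative measure $\pi$,
$$\pi(J_j^2)\le\omega\delta_j^3\ \text{ for all }j\in T_i\quad\Longrightarrow\quad\pi(I_i^2)\le\omega Q_i^2\le C\omega\|R\|_i^2.\tag{6}$$
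Taking $\pi=\mu$ and using Lemma C.1 gives $\|I_i\|\le C\|R\|_i$.

**Step 1: outside $N_i$.** If $x\notin N_i$ and $|\theta_i^\top x|\le\tau$, then $|\theta_k^\top x|\le\tau$ for some $k\ne i$. By Assumptions 1 and 3(a), this has probability at most $Cr\tau^2/\Delta$. Splitting at $\tau=H\delta_j$ and using Lemma C.1,
$$\mathbb E[J_j^2\,\mathbb I_{N_i^c}]\le C\delta_j^3\big(H^{-1}+H^4r\gamma/\Delta\big).$$
Take $H=rc_0^{-1/5}$. Then (6) gives $\|I_i\mathbb I_{N_i^c}\|\le Cc_0^{1/10}r^{-1/2}\|R\|_i$. By (3),
$$\sum_i\|I_i\mathbb I_{N_i^c}\|\le Cc_0^{1/10}\|R\|.\tag{7}$$
The functions $I_i\mathbb I_{N_i}$ have disjoint supports, so their sum has norm at most $C\|R\|$. With (7), this proves the second assertion of the lemma.

**Step 2: the mass missed by the lines.** Take $X_s,\rho,\mathcal E$ from Lemma C.3, for a value of $\beta$ chosen below. Define a measure $\nu$ by
$$\nu(F)=\frac1{1+\beta}\int_{-\rho}^\rho g_{\theta_i}(s)\,\mathbb E[\mathbb I_{\mathcal E}F(X_s)]\,ds.$$
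Assumption 3(b) gives $\nu\le\mu$. For $\tau\le\rho$,
$$(\mu-\nu)\{|\theta_i^\top x|\le\tau\}=\Big(1-\frac{\mathbb P(\mathcal E)}{1+\beta}\Big)\,\mu\{|\theta_i^\top x|\le\tau\}\le C\beta\tau.$$
Now put $H=\beta^{-1/4}$, and suppose $H\gamma\le\rho$. Splitting at $H\delta_j$ again gives
$$(\mu-\nu)(J_j^2)\le C\delta_j^3(H^{-1}+\beta H^3)\le C\beta^{1/4}\delta_j^3.$$
By (6) and Cauchy–Schwarz,
$$(\mu-\nu)(R_-I_i\mathbb I_{N_i})\le C\beta^{1/8}\|R\|_i^2.\tag{8}$$

**Step 3: the mass on the lines.** Apply Lemma C.2 on $[-\rho,0]$ and on $[0,\rho]$. With (10), this gives
$$\mathbb E[\mathbb I_{\mathcal E}R_-(X_s)^2]\le C\|R\|_i^2/\rho\qquad\text{for every }|s|\le\rho.$$
For $j\in T_i$ with $\delta_j>0$, Lemmas C.1 and C.3(i) give
$$\mathbb EJ_j(X_s)^2\le s^2\,\mathbb P\Big(|e_j^\top X_s|\ge\frac{|s|}{2\delta_j}\Big)\le Cs^2\min\{1,(\delta_j/|s|)^4\}\le C\delta_j^{7/2}|s|^{-3/2}.$$
If $\delta_j=0$, then $J_j=0$. Apply Cauchy–Schwarz for each $s$, integrate, and use Lemma 2:
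$$\nu(R_-I_i)\le C\|R\|_i\,\rho^{-1/2}\sum_{j\in T_i}a_j\delta_j^{7/4}\int_0^\rho s^{-3/4}\,ds\le C(\gamma/\rho)^{1/4}\|R\|_i^2.\tag{9}$$

**Step 4: choice of constants.** We have $\gamma/\rho\le c_0/c_\beta$. Combining (7)–(9) with (3),
$$\sum_i\mathbb E[R_-I_i]\le C\big(c_0^{1/10}+\beta^{1/8}+(c_0/c_\beta)^{1/4}\big)\|R\|^2.$$
First choose $\beta$ so that $C\beta^{1/8}\le1/16$. Then choose $c_0$ small enough that Lemma 2 applies, $\beta^{-1/4}c_0\le c_\beta$, and the other two terms contribute at most $1/16$. Both choices depend only on $K$. ∎

### C.4 Proof of Lemma 4

Let $v_i=\sum_{j\in T_i}a_ju_j-b_i\theta_i$ be the error of the $i$-th average neuron. Decompose $R=R_1+R_2+R_3$, where
$$R_1=\sum_iv_i^\top x\operatorname{sgn}(\theta_i^\top x),\qquad R_3=\sum_{j\in T_0}a_j|u_j^\top x|,$$
$$R_2=\sum_i\sum_{j\in T_i}a_j\big(|u_j^\top x|-u_j^\top x\operatorname{sgn}(\theta_i^\top x)\big)\ge0.$$
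Lemma C.1, Lemma 2 and (3) give
$$\mathbb ER_2\le C\sum_i\sum_{j\in T_i}a_j\delta_j^2\le C\sqrt{r\gamma}\,\|R\|.\tag{C1}$$
Since $R_2\ge0$, (1) gives
$$A_0\le C\,\mathbb ER_3\le C(\mathbb ER-\mathbb ER_1)\le C\|R\|+C\sum_i\|v_i\|.\tag{C2}$$

**Testing on a line.** Fix $i$, and use Lemma C.3 with $\beta=1$. Recall that $\gamma\le\rho\le1$, and let $0<t\le\gamma$. Fix a smooth function $\chi$ supported in $(-1,1)$ and equal to $1$ near zero. Put
$$\psi_0(s)=\chi(s/t),\qquad\psi_1(s)=(s/t)\chi(s/t).$$
Both functions satisfy $|\psi|\le C$ and $|\psi''|\le Ct^{-2}$.

On $\mathcal E$, for $|s|\le\rho$, the function $R_1(X_s)$ equals $(v_i^\top X+s\,v_i^\top\xi)\operatorname{sgn}s$ plus an affine function of $s$. Integration by parts gives
$$\int R_1(X_s)\psi_0''(s)\,ds=2v_i^\top\xi,\qquad\int R_1(X_s)\psi_1''(s)\,ds=-2v_i^\top X/t.$$

We bound these integrals using $R_1=R-R_2-R_3$. For either test function, Lemma C.3(ii) and (C1) give
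$$\mathbb E\Big|\int R(X_s)\psi''\Big|\le Ct^{-3/2}\|R\|,\qquad\mathbb E\Big|\int R_2(X_s)\psi''\Big|\le Ct^{-2}\sqrt{r\gamma}\,\|R\|.$$
The function $|u_j^\top X_s|$ has at most one kink, with slope jump $2|u_j^\top\xi|$. Hence
$$\Big|\int|u_j^\top X_s|\,\psi''\Big|\le C|u_j^\top\xi|\,\mathbb I\{|u_j^\top X|\le t|u_j^\top\xi|\}.$$
For $j\in T_0$, Lemma C.3(iii) bounds the expectation of this by $C\sqrt{t/\gamma}$. Since $t\le\gamma\le1$, we conclude that
$$\mathbb E\big[\mathbb I_{\mathcal E}(|v_i^\top\xi|+|v_i^\top X|)\big]\le Ct^{-2}\sqrt{r\gamma}\,\|R\|+CA_0\sqrt{t/\gamma}.\tag{C3}$$

**Recovering $v_i$.** Write $v_i=\alpha\theta_i+v_\perp$, with $v_\perp\perp\theta_i$. By Lemma C.3(i) and $\mathbb P(\mathcal E)\ge7/8$,
$$\mathbb E[\mathbb I_{\mathcal E}|v_i^\top X|]\ge c\|v_\perp\|,\qquad\tfrac78|\alpha|\le\mathbb E[\mathbb I_{\mathcal E}|v_i^\top\xi|]+C\|v_\perp\|.$$
So the left side of (C3) is at least $c\|v_i\|$.

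Sum over $i$ and substitute into (C2). Choose $t=c\gamma/r^2$, with $c$ small enough that the resulting coefficient of $A_0$ on the right is at most $1/2$. Absorbing that term yields
$$A_0+\sum_i\|v_i\|\le Cr^{11/2}\gamma^{-3/2}\|R\|\le C\Gamma\|R\|.$$
Finally, $|A_i-b_i|\le|\theta_i^\top v_i|+\frac12\sum_{j\in T_i}a_j\delta_j^2$. Together with (C1), this proves the lemma. ∎

### C.5 Technical Lemmas

**Lemma C.1.** *Let $\theta,e$ be orthonormal, and let $u=\cos\delta\,\theta+\sin\delta\,e$ with $0\le\delta\le\pi/4$. Put $\Omega=\{(u^\top x)(\theta^\top x)<0\}$ and $J=|\theta^\top x|\mathbb I_\Omega$. Then $|\theta^\top x|\le2\delta|e^\top x|$ on $\Omega$. Moreover, for $H>0$,*
$$\mathbb E[|u^\top x|\mathbb I_\Omega]\le C\delta^2,\qquad\mathbb EJ^2\le C\delta^3,\qquad\mathbb E[J^2\,\mathbb I\{|\theta^\top x|>H\delta\}]\le C\delta^3/H.$$

*Proof.* Put $s=\theta^\top x$ and $z=e^\top x$. On $\Omega$, we have $|s|\le|z|\tan\delta\le2\delta|z|$ and $|u^\top x|\le\delta|z|$. The joint density of $(s,z)$ is at most $K(1+|z|)^{-5}$. Integrating first in $s$ bounds the three expectations by
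$$C\delta^2\int\frac{z^2\,dz}{(1+|z|)^5},\qquad C\delta^3\int\frac{|z|^3\,dz}{(1+|z|)^5},\qquad C\delta^3\int_{|z|>H/2}\frac{|z|^3\,dz}{(1+|z|)^5}.\qquad∎$$

**Lemma C.2.** *Let $\phi$ be convex on $[0,\ell]$, and let $\Phi=(\ell^{-1}\int_0^\ell\phi^2)^{1/2}$. Then $\phi\ge-C\Phi$ on $[0,\ell]$, and $|\phi'_\pm(\ell/2)|\le C\Phi/\ell$.*

*Proof.* For $s\le\ell/2$, average the inequality $\phi(s)\ge2\phi(s+t)-\phi(s+2t)$ over $t\in[0,\ell/4]$. This gives the lower bound, and the other half of the interval is symmetric.

For $s\in[\ell/4,3\ell/4]$, the value $\phi(s)$ is at most the average of $\phi$ on $[s-\ell/4,s+\ell/4]$. Thus $|\phi|\le C\Phi$ at $\ell/4$, $\ell/2$ and $3\ell/4$. The derivatives at $\ell/2$ lie between the slopes of the two chords joining these consecutive points. ∎

**Lemma C.3.** *Fix $i\in[r]$ and $\beta\in(0,1]$, and put $h=\beta^2/(2K)$. Let $X_s=X+s\xi$ be given by Assumption 3(b) for $\theta_i$.*

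*(i) For unit $e\perp\theta_i$ and $|s|\le h$, the variable $e^\top X_s$ has density at most $C(1+|z|)^{-5}$. For every unit $u$, $\mathbb E|u^\top\xi|^3\le C_\beta$.*

*(ii) For $F\ge0$, we have $\mathbb E\int_{-h}^hF(X_s)\,ds\le C\mu(F)$.*

*(iii) Let $u$ be a unit vector with $\angle(u,\theta_i)\ge\alpha>0$, and let $V=1+|u^\top\xi|$. For $t>0$,*
$$\mathbb E[V\,\mathbb I\{|u^\top X|\le tV\}]\le C_\beta\sqrt{t/\alpha}.$$

*(iv) There are a radius $\rho=c_\beta\Delta/r^2\le h$ and an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le\beta/8$ such that the following holds. On $\mathcal E$, the segment $\{X_s:|s|\le\rho\}$ lies in $N_i$ and avoids $\theta_k^\perp$ for all $k\ne i$. On this event, $\phi(s)=R(X_s)$ equals $\sum_ja_j|u_j^\top X_s|-b_i|s|$ plus an affine function on $[-\rho,\rho]$. In particular, it is convex on $[-\rho,0]$ and on $[0,\rho]$. Moreover,*
$$\mathbb E\Big[\mathbb I_{\mathcal E}\int_{-\rho}^\rho\phi^2\Big]\le C\|R\|_i^2.\tag{10}$$

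*Proof.* (i) The density is at most $2q(s,z)/g_{\theta_i}(s)$, so the first claim follows from Assumption 3(a) and (1). The second follows from $\theta_i^\top\xi=1$ and $e^\top\xi=(e^\top X_h-e^\top X_0)/h$.

(ii) By (1), $\mathbb EF(X_s)\le2\mu_{\theta_i,s}(F)\le Cg_{\theta_i}(s)\mu_{\theta_i,s}(F)$. Integrate in $s$.

(iii) The component of $u$ orthogonal to $\theta_i$ has norm at least $2\alpha/\pi$. Splitting according to whether $V\le H$, we bound the expectation by
$$H\,\mathbb P(|u^\top X|\le tH)+H^{-2}\,\mathbb EV^3\le CH^2t/\alpha+C_\beta H^{-2}.$$
Take $H=(\alpha/t)^{1/4}$.

(iv) Let $\mathcal E$ be the event that $|\theta_k^\top X|>\rho(1+|\theta_k^\top\xi|)$ for every $k\ne i$. By (iii), $\mathbb P(\mathcal E^c)\le C_\beta r\sqrt{\rho/\Delta}$, which is at most $\beta/8$ for small $c_\beta$. On $\mathcal E$, for $|s|\le\rho$ and $k\neq i$,
$$|\theta_k^\top X_s|>\rho\ge|\theta_i^\top X_s|.$$
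This proves the claims about the segment and about $\phi$. Applying (ii) to $F=R^2\mathbb I_{N_i}$ gives (10). ∎

## Appendix D. Proof of Local Convergence (Theorem 3)

### D.1 Proof of Lemma 5

Let $\sigma_w(x)=\|w\||w^\top x|$, and let
$$\ell_{w,z}(x)=\|w\|\,z^\top(I+\bar w\bar w^\top)x\operatorname{sgn}(w^\top x),\qquad\ell_{0,z}=0.$$
By (1), $\|\ell_{w,z}\|\le C\|w\|\|z\|$. We claim that
$$\|\sigma_{w+z}-\sigma_w-\ell_{w,z}\|\le C\big(\|w\|^{1/2}\|z\|^{3/2}+\|z\|^2\big).\tag{11}$$

If $\|z\|\ge\|w\|/2$, each function on the left has norm at most $C\|z\|^2$. Otherwise, the angle $\delta$ between $w$ and $w+z$ is at most $\min\{\pi/6,\,2\|z\|/\|w\|\}$. Put $\Phi(w)=\|w\|w$. Almost surely,
$$\sigma_{w+z}(x)=\Phi(w+z)^\top x\operatorname{sgn}(w^\top x)+2\|w+z\|^2J(x),$$
where $J$ is as in Lemma C.1 with $\theta=\overline{w+z}$ and $u=\bar w$. The last term has norm at most $C\|w\|^2\delta^{3/2}\le C\|w\|^{1/2}\|z\|^{3/2}$. Away from zero, $\Phi'(w)=\|w\|(I+\bar w\bar w^\top)$ and $\|\Phi''(w)[z,z]\|\le3\|z\|^2$. Taylor's theorem now proves (11).

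Let $A=\|W\|_F^2$. Summing (11) over neurons and using Hölder's inequality, we obtain $f_{W+U}=f_W+\ell_U+e_U$, where $\ell_U$ is linear in $U$ and
$$\|\ell_U\|\le C\sqrt A\,\|U\|_F,\qquad\|e_U\|\le C\big(A^{1/4}\|U\|_F^{3/2}+\|U\|_F^2\big).$$
This holds at every $W$. It proves differentiability, formula (2), and the bound $N:=\|\nabla L\|_F\le C\sqrt{AL}$, where $L=L(W)$.

Under the hypotheses of the lemma, $\|R\|\le3B$. So (1) gives $A\le C\,\mathbb Ef_W\le CB$. For $U=-\eta\nabla L$ and $\eta\le c/B$, we have $\|U\|_F\le\sqrt B$. Hence
$$\|e_U\|\le CB^{1/4}\|U\|_F^{3/2}\le C\sqrt B\,\|U\|_F.$$
Expanding the square in the loss,
$$L(W+U)\le L-\eta N^2+C\sqrt L\,B^{1/4}(\eta N)^{3/2}+CB\eta^2N^2.$$
The last term is at most $\eta N^2/4$. By Young's inequality, the preceding term is
$$C(\eta N^2)^{3/4}(\eta^3BL^2)^{1/4}\le\eta N^2/4+C\eta^3BL^2.\qquad∎$$

### D.2 Proof of Theorem 3

Put $\epsilon_1=c_*w_{\min}^2/\Gamma^2$, $\epsilon_0=\epsilon_1/(2C_*)$ and $F=C_*L^*$. Then $2F\le\epsilon_1\le B^2$. Write $L_t=L(W^{(t)})$ and $n_t=\|\nabla L(W^{(t)})\|_F$. We take $\eta_0B$ to be a sufficiently small constant, and consider a step with $L_t\le\epsilon_1$.

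**Case 1: $L_t\le F$.** Lemma 5 gives $L_{t+1}\le(1+C\eta^3B^3)L_t\le2F$.

**Case 2: $L_t>F$.** Theorem 2 applies. Since $\Gamma\sqrt{L_t}\le B$, it gives $n_t^2\ge cL_t^{3/2}/\Gamma\ge cL_t^2/B$. The error term in Lemma 5 is therefore at most $C(\eta B)^2\eta n_t^2\le\eta n_t^2/4$. Thus
$$L_{t+1}\le L_t-\tfrac\eta4n_t^2\le L_t-c\eta L_t^{3/2}/\Gamma.\tag{12}$$

By induction, $L_t\le\epsilon_1$ for all $t$. The two cases also show that once $L_t\le2F$, this remains true.

If $L_T>2F$, then (12) holds at every earlier step. Convexity of $s\mapsto s^{-1/2}$ gives
$$L_{t+1}^{-1/2}\ge L_t^{-1/2}+c\eta/\Gamma\qquad(t<T).$$
Summing yields $L_T\le C\Gamma^2/(\eta T)^2$. This proves the loss bound.

**Convergence of the weights.** Let $L^*=0$. We use the standard finite-length argument for Łojasiewicz inequalities (see Absil, Mahony and Andrews, 2005). If $L_t=0$, the iterates stop moving. Otherwise, concavity of $s^{1/4}$, (12) and Theorem 2 give
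$$L_t^{1/4}-L_{t+1}^{1/4}\ge\frac{\eta n_t^2}{16L_t^{3/4}}\ge c\,\Gamma^{-1/2}\|W^{(t+1)}-W^{(t)}\|_F.$$
Hence the iterates converge, and
$$\|W^{(T)}-W^{(\infty)}\|_F\le C\Gamma^{1/2}L_T^{1/4}\le C\Gamma/\sqrt{\eta T}.$$
The limit has zero loss by continuity. Lemma 4 gives $D(W^{(\infty)})=0$, which is the stated matching of neurons. ∎

## Appendix E. Optimality of the Rate (Theorem 4)

By (2) and the symmetries $x_1\mapsto-x_1$ and $x_2\mapsto-x_2$, each neuron stays on its coordinate axis. Write $\|w_1\|^2=1+v$ and $\|w_2\|^2=a$, and let $\lambda=\mathbb E|x_1x_2|=2/\pi$. Then
$$L=\tfrac12(v^2+2\lambda va+a^2)\ge\tfrac12(1-\lambda^2)a^2\ge a^2/4.$$
One gradient step gives
$$a'=a\big(1-2\eta(a+\lambda v)\big)^2,\qquad v'=v-\omega(v+\lambda a),$$
where $\omega=4\eta(1+v)\big(1-\eta(v+\lambda a)\big)$.

We show that the condition $|v|\le a\le1/8$, which holds initially, is preserved. Under this condition, $0\le a+\lambda v\le2a$. Hence
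$$a(1-\eta)\le a(1-8\eta a)\le a'\le a.$$
Also $3\eta\le\omega\le5\eta\le1$. Since $3(1-\lambda)>1$,
$$|v'|\le(1-\omega)a+\omega\lambda a\le a(1-\eta)\le a'.$$
This proves the invariance.

Since $8\eta a\le1/5$, the bound $a'\ge a(1-8\eta a)$ gives $1/a'\le1/a+10\eta$. After $T$ steps, $a\ge(\alpha^{-1}+10\eta T)^{-1}$. The inequality $L\ge a^2/4$ completes the proof. ∎
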